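# A Working-Set Theorem for Restless Bandits: Near-Optimal Regret in Terms of Recurrences and Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for restless $K$-armed bandits charge every change of the optimal arm as a new $K$-armed problem, so that $S$ changes cost regret $\widetilde{\mathcal O}(\sqrt{KT(S+1)})$. We show that a change needs to be charged only its *recency*. Given a sequence of arms $u$, let the first use of an arm cost $K$, and let each later use cost the number of distinct arms used since its previous use. Call the total $W(u)$. We give a polynomial-time randomized policy that knows only $K$ and $T$ and has expected regret $\mathcal O(\sqrt{T\,W(u)}\log^9T)$ against every sequence $u$. The rewards lie in $[0,1]$ and are independent across rounds, with arbitrary distributions fixed in advance.

Together with our lower bounds, this determines two minimax rates up to logarithmic factors. For $S$ switches among $n$ unknown arms, with $2\le n\le S+1$, the rate is $\min\{T,\sqrt{nT(K+S)}\}$. For reward curves that cross at most $C$ times in total, it is $\min\{T,\sqrt{T(K+K\sqrt C+C)}\}$. For long horizons, the second rate is unchanged if the curves are rising and concave. We also prove that the guarantee in terms of $W(u)$ is unattainable when rewards may react to the agent's pulls.

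## 1 Introduction

In a *restless* Multi-Armed Bandit (MAB), the expected reward of each arm follows an unknown curve that does not depend on the agent's actions. One way to make the problem tractable is to restrict the *values* of the curves, through their variation (Besbes et al., 2014), smoothness (Jia et al., 2023), or shape (Migali et al., 2025). Another is to restrict only their *order*. The standard result of the second kind is that $S$ switches of the optimal arm allow regret $\widetilde{\mathcal O}(\sqrt{KT(S+1)})$ (Auer et al., 2002). This holds even if $S$ is unknown (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023), and even against sequences of arms that are not optimal (Zhang, 2026).

| Class | Bound from counting switches | **This work** | Lower bound |
|---|---|---|---|
| Any sequence $u$ with $S$ switches | $\sqrt{KT(S+1)}$ | $\sqrt{T\,W(u)}$ | Thm. 3.2 |
| $S$ switches among $n$ arms | $\sqrt{KT(S+1)}$ | $\sqrt{nT(K+S)}$ | Thm. 3.3 |
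| $C$ crossings | $\sqrt{KT(C+1)}$ | $\sqrt{T\Psi}$ | Thm. 3.4 |
| Rising, $C$ crossings | $\sqrt{KT(C+1)}$ | $\min\{\sqrt{T\Psi},K^{1/3}T^{2/3}\}$ | Thm. 3.4 |
| Rising concave, $C$ crossings, $T\ge\Psi^5/K^4$ | $\sqrt{KT(C+1)}$ | $\sqrt{T\Psi}$ | Thm. 3.4 |

Table 1: Regret up to logarithmic factors and the trivial cap $T$, with $\Psi:=K+K\sqrt C+C$. One policy attains all rows.

**Motivation.** Migali et al. (2025) analyze rising concave bandits by counting how often two curves *cross* and then separate. Their argument suggests that crossings are the source of difficulty. Counting switches, however, does not exploit the structure of crossings. An arm that climbs from last place to first crosses $K-1$ curves, whereas two leading arms that trade places cross only once. Both events count as one switch.

> **Question 1**: What is the minimax regret of a restless MAB in terms of the number of crossings?

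To improve on switch counting, the agent must pay less for the second event. With full information, returning to an earlier leader is known to be cheap (Bousquet and Warmuth, 2002). With bandit feedback, the agent does not see which arms are leading, and the other arms may behave arbitrarily. The known improvement for recurring arms requires sparse losses and is of order $T^{2/3}$ (Zheng et al., 2019).

> **Question 2**: Under bandit feedback, can a return to a recently used arm cost less than $K$?

**Original Contribution.** We answer both questions up to logarithmic factors.

- In Section 3, we extend the window construction of Migali et al. (2025) so that the candidate leaders depend on the earlier ones. This gives the lower bounds of Table 1. We also show that our upper bound cannot extend to reactive rewards (Theorem 3.5).
- In Section 4, we prove the main result (Theorem 4.4): the policy `Boosted Recall` (`BR`) has regret $\widetilde{\mathcal O}(\sqrt{T\,W(u)})$ against every sequence $u$. For example, competing with $K$ switches between two unknown arms costs $\widetilde{\mathcal O}(\sqrt{KT})$, as in a stationary problem, where the previous bound was $\widetilde{\mathcal O}(K\sqrt T)$. The proof combines a boosting scheme that preserves $\sqrt T$ rates, a reduction to a noiseless search game, and a percolation argument.

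The gain over switch counting is a factor of up to $\sqrt K$. Our constants and logarithmic factors are large, so the results concern statistical complexity and we make no claim about practical performance. Appendix A discusses related works, and Appendices B–D contain the proofs.

## 2 Setting

Write $[n]:=\{1,\dots,n\}$ and assume $2\le K\le T$. A restless MAB $\boldsymbol\nu$ specifies rewards $X_{i,t}\in[0,1]$ with means $\mu_i(t)$, for $i\in[K]$ and $t\in[T]$. The vectors $(X_{i,t})_{i\in[K]}$ are independent across rounds. Deterministic reward tables, that is, oblivious adversaries, are a special case. Subgaussian rewards are treated in Appendix D. The instance is *rising* if every $\mu_i$ is non-decreasing, and *rising concave* if the increments of every $\mu_i$ are also non-increasing.

**Learning Problem.** A randomized policy $\pi$ knows $K$ and $T$. In round $t$ it pulls an arm $I_t$ and observes only $X_{I_t,t}$. Its regret against a fixed sequence $u\in[K]^T$ is

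$$R_{\boldsymbol\nu}(\pi,T,u):=\sum_{t=1}^T\mathbb E\big[\mu_{u_t}(t)-\mu_{I_t}(t)\big].$$

A sequence is *optimal* if $u_t\in\arg\max_i\mu_i(t)$ for all $t$. We write $R_{\boldsymbol\nu}(\pi,T)$ for the regret against an optimal sequence.

**Instances Characterization.** A *word* is a finite sequence of arms. The following is the cost of serving a word with a move-to-front list (Sleator and Tarjan, 1985), when first accesses are charged in full.

**Definition 2.1** (Working-Set Cost). *The recency $r_t(v)$ of position $t$ in a word $v$ is $K$ if $v_t$ has not occurred before. Otherwise, it is the number of distinct arms strictly between position $t$ and the previous occurrence of $v_t$. We set $W(v):=\sum_tr_t(v)$.*

Immediately repeating a letter is free, and every switch costs between $1$ and $K$. A word with $n$ distinct arms and $S$ switches therefore satisfies

$$\max\{nK,\,S+1\}\le W(v)\le\min\{K(S+1),\;n(K+S)\}.\tag{1}$$

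Let $a_{ij}(v)$ be the number of switches that remain in $v$ after deleting all letters other than $i$ and $j$.

**Lemma 2.1.** *If $v$ has $n$ distinct arms, then $W(v)=nK-\binom n2+\sum_{i<j}a_{ij}(v)$. Consequently, passing to a subsequence does not increase $W$.*

**Definition 2.2** (Crossings). *Let $C_{ij}$ be the number of sign changes of $(\mu_i(t)-\mu_j(t))_{t\in[T]}$ after its zeros are deleted. The number of crossings of $\boldsymbol\nu$ is $\sum_{i<j}C_{ij}$.*

Unlike Migali et al. (2025), we do not count ties as crossings. Given a budget $C\ge0$, we write $\Psi:=K+K\sqrt C+C$.

**Lemma 2.2.** *An instance with at most $C$ crossings has an optimal sequence $u$ with $W(u)\le2\Psi$.*

## 3 Lower Bounds

### 3.1 General Recipe for the Lower Bound

As in Migali et al. (2025), we split the horizon into windows and lift one arm above a common trend in each window. We allow the set of candidates for this arm to depend on the earlier choices.

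A *rule with sizes $m_1,\dots,m_N$* assigns a set of $m_w$ candidates for $o_w$ to every word $(o_1,\dots,o_{w-1})$ that it has allowed so far. An instance has *leader word* $o$ if some optimal sequence is obtained from $o$ by repeating letters.

**Lemma 3.1** (General Lower Bound). *Consider a rule with sizes $m_w\ge2$. Let $m:=\sum_wm_w\le T$ and $k:=\lfloor T/m\rfloor$. For every policy $\pi$, there are an allowed word $o$ and a Bernoulli instance with leader word $o$ such that $C_{ij}=a_{ij}(o)$ for all $i<j$ and*

$$R_{\boldsymbol\nu}(\pi,T)\ge2^{-8}\sqrt{Tm}.$$

*The instance can be chosen rising if $k\ge N^2$, and rising concave if $k\ge(m\sum_w1/m_w)^2$.*

### 3.2 Specializing the Lower Bound for Recurring Arms

The first consequence is that recency is the correct price of a switch for every pattern of recencies.

**Theorem 3.2** (Lower Bound for Every Recency Pattern). *Let $K\ge3$, and let $u$ be a word with $W(u)\le T/2$ whose nonzero recencies are $r_1,\dots,r_N$. For every policy $\pi$, there is an instance with a leader word $o\in[K]^N$ such that $r_w(o)\le r_w$ for all $w$ and*

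$$R_{\boldsymbol\nu}(\pi,T)\ge2^{-9}\sqrt{T\,W(u)}.$$

**Theorem 3.3** (Lower Bound for Few Recurring Arms). *Let $2\le n\le\min\{K,S+1\}$. For every policy $\pi$, some instance has an optimal sequence with at most $n$ distinct arms and at most $S$ switches, and*

$$R_{\boldsymbol\nu}(\pi,T)\ge2^{-9}\min\big\{T,\sqrt{nT(K+S)}\big\}.$$

### 3.3 Specializing the Lower Bound for Crossings

**Theorem 3.4** (Lower Bound for Crossings). *For every policy and every $C\ge0$, the worst-case regret over instances with at most $C$ crossings is at least*

$$2^{-9}\cdot\begin{cases}\min\{\sqrt{T\Psi},\,T\}&\text{over all such instances,}\\ \min\{\sqrt{T\Psi},\,K^{1/3}T^{2/3}\}&\text{over the rising ones,}\\ \min\{\sqrt{T\Psi},\,K^{2/5}T^{3/5}\}&\text{over the rising concave ones.}\end{cases}$$

For large $C$, the last two lines recover the dependence on $K$ and $T$ in Theorems 3.2 and 3.3 of Migali et al. (2025).

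### 3.4 Lower Bound for Reactive Rewards

Call an instance *reactive* if $\mu_i(t)$ may depend on the pulls before round $t$. The regret is defined by the same formula, using the realized means.

**Theorem 3.5** (Lower Bound for Reactive Rewards). *Let $K\ge64$ and let $T$ be a multiple of $K^2$. For every policy $\pi$, there are a reactive Bernoulli instance and a sequence $u$ with $W(u)\le3K$ such that*

$$R_{\boldsymbol\nu}(\pi,T,u)\ge2^{-7}K^{3/4}\sqrt T.$$

This exceeds $\sqrt{T\,W(u)}$ by a factor of order $K^{1/4}$, even for a policy that knows the bound on $W(u)$. A proof of the upper bound must therefore use the fact that the curves are fixed in advance.

## 4 Upper Bound

We describe the policy for $T=2^\Lambda$ with $\Lambda\ge2$ and for rewards in $\{0,1\}$. Appendix C.5 removes both restrictions. The policy has three parts: a strategy for a noiseless search game, a *layer* that uses this strategy to improve a given stream of advice, and a stack of layers.

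**The Search Game.** The game has $B\le T$ *blocks*, where $B$ is a power of two, and a known parameter $D\ge K$. An unknown table $Z\in\{0,1\}^{K\times B}$ is fixed in advance. In block $b$, the player may *probe* one arm $i$ at price $\lambda:=D/B$ and observe $Z_{i,b}$. A probe that returns $1$ is a *hit*.

A *dyadic interval* is a set $\{(j-1)2^a+1,\dots,j2^a\}$. A *left interval* $J$ is the left half of a dyadic interval contained in $[B]$, and $J^+$ denotes the corresponding right half. For $b'<b$, exactly one left interval $J=J(b',b)$ satisfies $b'\in J$ and $b\in J^+$.

---

**Algorithm 1** `Search`$(B,D)$.

Execute *runs* $j=0,1,\dots$ one after another. Run $j$ has *quota* $x=2^jK$, and ends once it has made $x$ hits. Let $M_i(J)$ count the hits of arm $i$ in $J$ during the current run, and let $M_{<i}(J):=\sum_{i'<i}M_{i'}(J)$. In each block $b$, using independent coins:

1. Each arm is *seeded* with probability $q:=\min\{1,x/D\}/K$.
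2. Each earlier hit of the run, say of arm $i$ in block $b'$, *recalls* arm $i$ with probability
$$p_i(J):=\frac1{\max\{1+M_{<i}(J),\ \lambda|J|\}},\qquad J=J(b',b).$$
3. Each arm is *eligible* with probability $1/(2\Lambda^2)$.
4. An arm is *requested* if it is seeded or recalled. Probe the smallest arm that is both requested and eligible, if there is one.

---

The term $\lambda|J|$ ensures that a hit pays for the probes it triggers. The term $M_{<i}(J)$ limits congestion. Because it counts only the hits of *smaller* arms, the competition faced by arm $i$ within a run is independent of the coins of arm $i$.

**Algorithm.** In round $t$, a layer receives an *advice* arm $A_t$ and outputs a *recommendation*. It then learns whether it *owns* the round, which happens with probability $\rho$. If it does, its recommendation is pulled and it observes the reward.

---

**Algorithm 2** `Layer`$(\rho)$.

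1. Draw $h\in\{2^0,\dots,2^{\Lambda-1}\}$ and $L\in\{2^1,\dots,2^\Lambda\}$ uniformly and independently. Set $D:=\rho T/h^2$. If $D<K$, always recommend the advice.
2. Otherwise, split $[T]$ into $B:=T/L$ blocks of $L$ rounds and execute `Search`$(B,D)$. In a block without a probe, recommend the advice.
3. To probe arm $i$ in a block, start with *balance* $\omega=0$. In each round $t$ of the block:
   - Draw a token $\tau_t\sim\mathrm{Ber}(1/h)$ and a fair sign $\xi_t\in\{-1,1\}$. The round is *live* if $\omega<h$ and $\omega+\tau_t\ge1$.
   - Recommend $i$ if the round is live and $\xi_t=1$. Otherwise recommend $A_t$.
   - If the round is live and owned, add $\tau_t+\xi_tX_{I_t,t}$ to $\omega$.
4. The probe is a hit if $\omega\ge h$ at the end of the block.

---

**Algorithm 3** `Boosted Recall` (`BR`).

Set $\gamma:=2^{-19}\Lambda^{-6}$, $H:=\Lambda/\gamma$, and $\rho_l:=\gamma(1-\gamma)^{H-l}/(1-(1-\gamma)^H)$. Create `Layer`$(\rho_l)$ for each $l\in[H]$, with independent coins. In each round $t$:

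1. Set $A^0_t:=1$. For $l=1,\dots,H$, give the advice $A_t^{l-1}$ to layer $l$ and obtain its recommendation $A_t^l$.
2. Draw an owner from the distribution $(\rho_l)_{l\in[H]}$, independently of everything so far.
3. Pull the owner's recommendation, and show the reward to the owner only.

---

No information passes from a layer to the layers below it. Each layer can therefore treat its advice as one more restless arm.

**Regret Analysis.** We start with the search game, where the following objects play the role of comparators.

**Definition 4.1** (Trail). *A trail is a set of blocks $\mathcal T$ together with arms $(v_b)_{b\in\mathcal T}$ such that $Z_{v_b,b}=1$ for all $b\in\mathcal T$. Its size is $|\mathcal T|$ and its cost is $W(v)$.*

**Lemma 4.1** (Progress of a Run). *Fix a table, a starting block, and a quota $x\ge K$. Fix a trail of cost at most $D$ and size at least $2^{12}\Lambda^4(x+D)$, with no block before the starting one. With probability at least $1-2T^{-3}$, the run meets its quota by the last block of the trail.*

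The proof views recalls as the edges of a long-range percolation process on the trail blocks of each arm. Paths are joined across dyadic intervals. The number of blocks lost in these joins is controlled by the cost of the trail and by the number of hits made.

**Lemma 4.2** (Search Guarantee). *Fix a table, and let $M$ and $Q$ be the total numbers of hits and probes of `Search`. Then $\lambda\,\mathbb E[Q]\le K+\mathbb E[M]/2$. Moreover, every trail of size $N$ and cost at most $D$ satisfies*

$$\mathbb E[M]\ge2^{-15}\Lambda^{-4}N-\Lambda D/2.$$

Now fix $u\in[K]^T$ and let $\Gamma_l:=\sum_{t=1}^T\mathbb E[\mu_{u_t}(t)-\mu_{A^l_t}(t)]$. This is the regret of the recommendations of layer $l$ over *all* rounds.

**Lemma 4.3** (Improvement by a Layer). *For every $l\in[H]$,*

$$\Gamma_l\le(1-\gamma)\Gamma_{l-1}+2\sqrt{T\,W(u)/\rho_l}.$$

Low layers may have large regret, but they own few rounds. Geometric ownership probabilities balance these two effects.

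**Theorem 4.4** (Working-Set Theorem). *There is a universal constant $c$ such that, for all $2\le K\le T$, every restless MAB $\boldsymbol\nu$ with rewards in $[0,1]$, and every $u\in[K]^T$,*

$$R_{\boldsymbol\nu}(\texttt{BR},T,u)\le c\,(\log_2T)^9\sqrt{T\,W(u)}.$$

Recalls can be sampled from the counts $M_i(J)$ alone, so `BR` uses $K\cdot\mathrm{polylog}(T)$ arithmetic operations per round.

**Corollary 4.5** (Minimax Rates). *Up to a factor $\mathcal O(\log^9T)$, the minimax value of $R_{\boldsymbol\nu}(\pi,T)$ is attained by `BR` and equals:*

1. *$\min\{T,\sqrt{nT(K+S)}\}$, if some optimal sequence has at most $n$ distinct arms and at most $S$ switches, where $2\le n\le\min\{K,S+1\}$;*
2. *$\min\{T,\sqrt{T\Psi}\}$, for instances with at most $C$ crossings;*
3. *$\min\{K^{1/3}T^{2/3},\sqrt{T\Psi}\}$, for rising instances with at most $C$ crossings;*
4. *$\sqrt{T\Psi}$, for rising concave instances with at most $C$ crossings, provided that $T\ge\Psi^5/K^4$.*

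## 5 Discussion and Conclusions

Up to logarithmic factors, the price of a switch in a restless MAB is the recency of the arm switched to. This answers **Question 2** positively, and the agent does not need to know which arms recur or how often.

The answer to **Question 1** has two regimes below the trivial cap. For $1\le C\le K^2$, the rate is $\sqrt{KT}\,C^{1/4}$, because $C$ crossings suffice to bring about $\sqrt C$ new arms to the top. For $C\ge K^2$, the rate is $\sqrt{CT}$ and does not depend on the number of arms.

We have not determined the optimal logarithmic factors. For rising concave instances with $T<\Psi^5/K^4$, our upper and lower bounds need not match.

## A Related Works

**Restless Bandits.** Auer et al. (2019) adapt to an unknown number of distribution changes by randomly re-examining discarded arms. Suk and Kpotufe (2022) count only significant shifts, each of which is still charged $K$. Zhang (2026) proves regret $\mathcal O(\sqrt{KT(S+1)}\log^4T)$ simultaneously for all $S$ against oblivious adversaries. By (1), Theorem 4.4 implies this guarantee with a larger logarithmic factor. Marinov and Zimmert (2021) rule out such adaptivity against reactive adversaries. Their obstruction is ignorance of $S$, whereas Theorem 3.5 holds with known parameters. Levy et al. (2026) refine the dependence on $K$ when changes are localized within a known partition of the arms.

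**Long-Term Memory.** Zheng et al. (2019) study the bandit version of the problem of Bousquet and Warmuth (2002). They note that the direct extension gives $\mathcal O(\sqrt{KT(S\ln T+n\ln K)})$, which saves only logarithms. For sparse losses and constant $n$, they obtain $\widetilde{\mathcal O}(S^{1/3}T^{2/3}+K^3)$. For constant $n$ and oblivious rewards, Theorem 4.4 gives $\widetilde{\mathcal O}(\sqrt{T(K+S)})$ without sparsity.

**Techniques.** Three ingredients of our policy appear in Zhang (2026): randomly separating the rounds of a baseline from those of its challengers, searching dyadic intervals for local improvements, and doubling exploration once improvements have paid for it. Our probes are a randomly financed form of budgeted exploration (Jia et al., 2023; Migali et al., 2025). Improving on a reference strategy while risking little is the theme of Kapralov and Panigrahy (2011). Stacks of weak learners come from online boosting (Beygelzimer et al., 2015; Brukhim and Hazan, 2021). Joining paths scale by scale is in the spirit of one-dimensional long-range percolation (Newman and Schulman, 1986).

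## B Lower Bounds

### B.1 General Recipe for the Lower Bound

*Proof of Lemma 3.1.* Let $\varepsilon:=1/(16\sqrt k)$, and take consecutive windows of widths $\Delta_w:=km_w$. In the $s$-th round of window $w$, every arm has mean equal to a common trend $\bar\mu(t)$, except arm $o_w$, which receives the additional amount

$$\phi_w(s):=\frac{2\varepsilon}{\Delta_w}\min\{s,\Delta_w-s\}\le\varepsilon.$$

After the last window, all means stay equal and constant. Then $o$ is a leader word and $C_{ij}=a_{ij}(o)$. Also,

$$\sum_s\phi_w(s)=\frac{2\varepsilon}{\Delta_w}\left\lfloor\frac{\Delta_w^2}4\right\rfloor\ge\frac25\varepsilon\Delta_w.$$

Set $\bar\mu(0)=1/4$, and let $\bar\mu$ increase by $g_w$ in each round of window $w$. We choose $g_w$ as follows.

- In the general case, $g_w=0$.
- In the rising case, $g_w=2\varepsilon/\Delta_w$. All increments are then nonnegative, and the trend rises by $2\varepsilon N\le1/4$ in total.
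- In the rising concave case, $g_w=2\varepsilon/\Delta_w+\sum_{w'>w}4\varepsilon/\Delta_{w'}$. Within window $w$, the increments of each arm are non-increasing and lie in $[g_w-2\varepsilon/\Delta_w,\ g_w+2\varepsilon/\Delta_w]$. The lower end of this range equals the upper end of the next one, and it is $0$ for $w=N$. Hence the instance is rising concave. The trend rises by at most $4\varepsilon m\sum_w1/m_w\le1/4$.

In every case, all means lie in $[1/4,3/4]$.

Draw each $o_w$ uniformly from its candidates, and condition on $o_1,\dots,o_{w-1}$. Let $P_i$ be the law of the history up to the end of window $w$ when $o_w=i$. Let $P_0$ be this law when no arm is lifted in window $w$, and let $N_i$ count the pulls of arm $i$ in that window. The chain rule and the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give

$$\mathrm{KL}(P_0\|P_i)\le\tfrac{16}3\varepsilon^2\,\mathbb E_0[N_i].$$

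By Pinsker's and Jensen's inequalities, every round $t$ of the window satisfies

$$\frac1{m_w}\sum_{i\text{ candidate}}P_i(I_t=i)\le\frac1{m_w}+\sqrt{\frac{8\varepsilon^2\Delta_w}{3m_w}}\le\frac34.$$

The average regret is thus at least $\frac14\cdot\frac25\varepsilon km=m\sqrt k/160$. Since $k\ge T/(2m)$, this is at least $2^{-8}\sqrt{Tm}$. ∎

### B.2 Specializing the Lower Bound

*Proof of Theorem 3.2.* Let $m_w:=\max\{2,\lceil r_w/2\rceil\}$, so that $W(u)/2\le m\le2W(u)\le T$.

Suppose $r_w=K$. If at most $K/2$ distinct arms have occurred in $o$ so far, take $m_w$ unused arms as candidates. Otherwise, take any $m_w$ arms.

Suppose $r_w<K$. Then $u$ has already used at least $r_w+1$ arms, so at least $r_w+1$ earlier recencies equal $K$. Hence $o$ has used at least $\min\{r_w+1,\lfloor K/2\rfloor+1\}\ge m_w$ arms. Take the $m_w$ most recently used ones. Each has recency at most $m_w-1\le r_w$.

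Lemma 3.1 applied to this rule gives the claim. ∎

*Proof of Theorem 3.3.* Consider two rules. The first has $\min\{n,\lfloor T/K\rfloor\}$ windows with candidate set $[K]$. The second has $\min\{S+1,\lfloor T/n\rfloor\}$ windows with candidate set $[n]$. Both produce words with at most $n$ arms and at most $S$ switches. One of them has $m\ge\frac12\min\{T,n(K+S)\}$, and we apply Lemma 3.1 to it. ∎

*Proof of Theorem 3.4.* Use $N$ windows with candidate set $[K]$. The letter $o_w$ increases $\sum_{i<j}a_{ij}(o)$ by at most $\min\{w-1,K\}$. So the number of crossings is at most $\min\{(N-1)^2,(N-1)K\}$. This is at most $C$ whenever

$$N\le N_C:=1+\big\lfloor\max\{\sqrt C,\,C/K\}\big\rfloor.$$

Note that $KN_C\ge\Psi/3$. Take $N:=\min\{N_C,\lfloor(T/K)^{1/a}\rfloor\}$, with $a=1,3,5$ in the three respective cases. Then $k\ge N^{a-1}$, which is the corresponding condition of Lemma 3.1. The regret is at least

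$$2^{-8}\sqrt{TKN}\ge2^{-9}\min\big\{\sqrt{T\Psi},\ \sqrt{KT}\,(T/K)^{1/(2a)}\big\}.\qquad∎$$

### B.3 Lower Bound for Reactive Rewards

*Proof of Theorem 3.5.* Use $K$ windows of $T/K$ rounds. Let $k:=8T/K^2$ and $\varepsilon^2:=1/(16k\sqrt K)$. Say that an arm is *exhausted* in a window if it is pulled at least $k$ times there. At most $K/8$ arms are exhausted in each window. Let $P_0$ be the law of the history when all means equal $1/2$. Under $P_0$, some arm $i$ is exhausted in at most $1/8$ of the windows in expectation.

Draw independent fair signs $\zeta_w$. In window $w$, give arm $i$ mean $1/2+\zeta_w\varepsilon$ until it has been pulled $k$ times, and mean $1/2$ afterwards. All other means equal $1/2$. Let $P_1$ be the resulting law of the history, averaged over the signs.

Generate in advance the first $k$ rewards of arm $i$ in each window. The two experiments differ only in the law of these bits. For one window, the $\chi^2$-divergence of this law from the uniform law satisfies

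$$1+\chi^2=\tfrac12\big[(1+4\varepsilon^2)^k+(1-4\varepsilon^2)^k\big]\le\cosh(4k\varepsilon^2)\le e^{8k^2\varepsilon^4}.$$

Independence across windows, the bound $\mathrm{KL}\le\ln(1+\chi^2)$, and data processing give $\mathrm{KL}(P_1\|P_0)\le8Kk^2\varepsilon^4=1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. So under $P_1$, arm $i$ is exhausted in at most $1/4$ of the windows in expectation.

Let $u$ play $i$ in the windows with $\zeta_w=1$, and a fixed other arm in the rest. Then $W(u)\le3K$. The mean reward of $u$ is always at least $1/2$, and it equals $1/2+\varepsilon$ throughout each window where $\zeta_w=1$ and $i$ is not exhausted. In expectation, $u$ therefore earns at least $T/2+\varepsilon T/4$. The policy earns at most $T/2+\varepsilon kK\le T/2+\varepsilon T/8$. Hence some choice of signs gives regret at least $\varepsilon T/8\ge2^{-7}K^{3/4}\sqrt T$. ∎

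## C Upper Bound

### C.1 Congestion

Left intervals have lengths $2^a$ with $0\le a<\Lambda$. For each length, a block lies in at most one left interval $J$ and in at most one right half $J^+$. Write $M(J):=\sum_iM_i(J)$.

**Lemma C.1.** *In every block, conditionally on the earlier blocks, the expected number of requested arms is at most $\Lambda^2$.*

*Proof.* By a union bound, arm $i$ is requested in block $b$ with probability at most

$$q+\sum_{J:\,b\in J^+}\min\Big\{1,\frac{M_i(J)}{1+M_{<i}(J)}\Big\}.$$

We have $\min\{1,y\}\le\log_2(1+y)$ for $y\ge0$. For a fixed $J$ of length $2^a$, the resulting sum over arms telescopes:

$$\sum_i\log_2\frac{1+M_{<i}(J)+M_i(J)}{1+M_{<i}(J)}=\log_2(1+M(J))\le a+1.$$

Since $Kq\le1$, the total is at most $1+\Lambda(\Lambda+1)/2\le\Lambda^2$. ∎

### C.2 Proof of Lemma 4.1

Let $N\le T$ be the size of the trail. Continue the run up to the last trail block, ignoring the stopping rule, and let $M$ be its number of hits. We must show that $\mathbb P(M<x)\le2T^{-3}$.

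Realize the recalls with independent uniform variables $U_{i,b',b}$ on $[0,1]$. Say that blocks $b'<b$ are *linked for $i$* if $U_{i,b',b}\le p_i(J(b',b))$. A hit of $i$ in block $b'$ then recalls $i$ exactly in the later blocks linked to $b'$ for $i$.

Call a trail block $b$ *clear* if $v_b$ is eligible in $b$ and no smaller arm is both requested and eligible in $b$. If $v_b$ is requested in a clear block $b$, then it is probed and scores a hit.

Let $\mathcal G_i$ be generated by all eligibility coins, together with the seeds and the variables $U$ of the arms smaller than $i$. By induction on arms and blocks, the requests and hits of these arms are $\mathcal G_i$-measurable. Hence so are the numbers $p_i(J)$ and the set of clear blocks with $v_b=i$. The seeds and the variables $U$ of arm $i$ are independent of $\mathcal G_i$.

**Step 1: many blocks are clear.** Condition on the blocks before a trail block $b$. By Lemma C.1, the probability that some arm smaller than $v_b$ is both requested and eligible is at most $1/2$. The eligibility of $v_b$ is independent of this event. So $b$ is clear with conditional probability at least $1/(4\Lambda^2)$. By Lemma D.1, except with probability $e^{-N/(32\Lambda^2)}\le T^{-4}$, the number of clear blocks is at least

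$$N/(8\Lambda^2)\ge2^9\Lambda^2(x+D).\tag{2}$$

**Step 2: building one chain per arm.** A *chain* for $i$ is an increasing sequence of clear blocks with $v_b=i$ in which consecutive blocks are linked for $i$. If $i$ is seeded in a block of a chain, then that block and all later blocks of the chain are hits.

We build a chain for $i$ in every dyadic interval, from the shortest intervals to the longest. A singleton receives its block if the block is clear with $v_b=i$, and the empty chain otherwise. To merge the chains of $J$ and $J^+$, set $k:=\lceil2\sqrt{\Lambda/p_i(J)}\rceil$ and use the first applicable rule.

1. If one chain is empty, keep the other.
2. If $p_i(J)=1$, concatenate the two chains.
3. If some chain has fewer than $k$ blocks, discard one such chain and keep the other.
4. Examine the $k^2$ pairs formed by one of the last $k$ blocks of the left chain and one of the first $k$ blocks of the right chain. If some pair is linked, join the chains through it and discard the blocks in between. Otherwise, declare a *failure* and keep the left chain.

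The variables examined in rule 4 are independent of $\mathcal G_i$, and they were not examined inside $J$ or $J^+$. A given merge thus fails with probability at most $(1-p_i(J))^{k^2}\le e^{-4\Lambda}\le T^{-4}$.

A failure requires that $i$ occur in the trail in both $J$ and $J^+$. Each such pair $(i,J)$ corresponds to a different pair of consecutive occurrences of $i$, so there are fewer than $N$ of them. Therefore no merge fails, except with probability $T^{-3}$.

**Step 3: few blocks are discarded.** Assume that no merge fails. Let $d(J)$ be the number of arms that occur in the trail in both $J$ and $J^+$, and let $\kappa(J):=M(J)+\lambda|J|$. We claim that

$$\sum_J\binom{d(J)}2\le W(v)\le D,\qquad\sum_J\kappa(J)\le\Lambda(M+D).\tag{3}$$

The second inequality holds because left intervals of equal length are disjoint and $\lambda B=D$. For the first, list the first occurrences in $J^+$ of these $d(J)$ arms in time order. The $j$-th has its previous occurrence in $J$, so its recency is at least $j-1$. An occurrence is listed for only one $J$, namely the left interval determined by it and its predecessor. Summing gives (3).

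A merge discards fewer than $2k$ blocks, and it discards some only if $p_i(J)<1$. In that case $\kappa(J)\ge1$ and $1/p_i(J)\le2\kappa(J)$, so $k\le4\sqrt{\Lambda\kappa(J)}$. For integers $d\ge1$ and reals $\kappa\ge1$,

$$d\sqrt\kappa\le(d-1)\sqrt\kappa+\kappa\le\binom d2+\tfrac32\kappa.$$

By (3), the total number of discarded blocks, over all arms, is at most

$$8\sqrt\Lambda\,\big(D+\tfrac32\Lambda(M+D)\big)\le20\Lambda^2(M+D).$$

Suppose also that (2) holds and that $M<x$. Then the final chains have total length at least $P:=2^8\Lambda^2(x+D)$.

**Step 4: the chains are seeded.** Cut each final chain into *pieces* of $2K$ consecutive elements, and ignore the remainders. By (1), the trail uses at most $D/K$ arms. So if the total length is at least $P$, the number of pieces is at least $P/(2K)-D/K\ge P/(4K)$.

Call a piece *good* if its arm is seeded in one of its first $K$ blocks. A good piece contains at least $K$ hits.

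Reveal the eligibility coins first. Then, for $i=1,\dots,K$, reveal the variables $U$ of arm $i$, then its seeds piece by piece, and then its remaining seeds. The pieces of arm $i$ are determined before any of its seeds is revealed. Since $qK\le1$, each piece is good with conditional probability $1-(1-q)^K\ge qK/2$.

Apply Lemma D.1 to the first $\lceil P/(4K)\rceil$ pieces, padding with independent dummy trials if there are fewer. At least $qP/16$ of them are good, except with probability $e^{-qP/64}$. Because $\min\{1,x/D\}(x+D)\ge x$, we have

$$qP\ge2^8\Lambda^2x/K\ge2^8\Lambda^2.$$

The exceptional probability is therefore at most $T^{-4}$.

Outside the three exceptional events, $M<x$ would imply $M\ge KqP/16\ge x$, a contradiction. Hence $\mathbb P(M<x)\le T^{-3}+2T^{-4}\le2T^{-3}$. ∎

### C.3 Proof of Lemma 4.2

Run $j$ starts after exactly $(2^j-1)K$ hits. So at most $\Lambda$ runs start, and their quotas sum to at most $K+2M$.

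**Price of the probes.** Given the past, a probe occurs in block $b$ with probability at most

$$\frac1{2\Lambda^2}\Big(Kq+\sum_{\text{hits }b'<b}\frac1{\lambda|J(b',b)|}\Big).$$

Multiply by $\lambda$ and sum over $b$. Inside the parentheses, a run with quota $x$ contributes at most $\lambda BKq\le x$ through the first term. A hit in block $b'$ contributes at most $\sum_{J\ni b'}|J^+|/|J|\le\Lambda$ through the second. Thus

$$\lambda\,\mathbb E[Q]\le\frac{K+(2+\Lambda)\,\mathbb E[M]}{2\Lambda^2}\le K+\frac{\mathbb E[M]}2.$$

**Number of hits.** Condition on the history up to the start of a run with quota $x$. Consider the next $\lceil2^{12}\Lambda^4(x+D)\rceil$ trail blocks, if that many remain. By Lemma 2.1 they form a trail of cost at most $D$, so Lemma 4.1 applies to them. With probability at least $1-2\Lambda T^{-3}\ge1/2$, every run therefore covers at most $2^{13}\Lambda^4(x+D)$ trail blocks, where $x$ is its quota. On this event,

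$$N\le2^{13}\Lambda^4(K+2M+\Lambda D)\le2^{14}\Lambda^4(M+\Lambda D).$$

Since $M\ge0$ always, the claim follows by taking expectations. ∎

### C.4 Proof of Lemma 4.3

Write $\rho:=\rho_l$, $A_t:=A_t^{l-1}$, $W:=W(u)$, and $G:=\Gamma_{l-1}-\Gamma_l$. Let $O_t$ indicate that layer $l$ owns round $t$. We must prove that

$$\rho G\ge\gamma\rho\,\Gamma_{l-1}-2\sqrt{\rho TW}.\tag{4}$$

**Step 1: the layer faces a fixed table.** Draw $\tau_t$ and $\xi_t$ for all rounds in advance, and define

$$Y_t(i):=O_t\big(\mathbf 1[\xi_t=1]\,X_{i,t}-\mathbf 1[\xi_t=-1]\,X_{A_t,t}\big)\in\{-1,0,1\}.$$

In a live round of a probe of arm $i$, the balance changes by $O_t\tau_t+Y_t(i)$. The balance never becomes negative. Let $Z_{i,b}$ indicate that this recursion, run for arm $i$ on block $b$, ends with $\omega\ge h$. This is defined whether or not the probe takes place.

By induction on layers, $A_t$ is a function of the coins of the layers below $l$ and of the owners and reward vectors of the rounds before $t$. Given $(h,L)$, the coins of `Search` in layer $l$ are therefore independent of $(Y,O,\tau)$, and hence of $Z$. So Lemma 4.2 applies conditionally on $(Y,O,\tau)$.

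**Step 2: hits yield reward.** Condition on a pair $(h,L)$ with $D\ge K$, and let $G_{h,L}$ be the conditional expectation of $\sum_t(\mu_{A^l_t}(t)-\mu_{A_t}(t))$. Let $\ell_t$ indicate that $t$ is a live round of a probe, and let $i_t$ be the probed arm (arbitrary if there is none). The triple $(\ell_t,i_t,A_t)$ is independent of $(\xi_t,O_t,X_{\cdot,t})$. Hence

$$\mathbb E[\ell_tY_t(i_t)]=\frac\rho2\,\mathbb E\big[\ell_t(\mu_{i_t}(t)-\mu_{A_t}(t))\big]=\rho\,\mathbb E\big[\mu_{A_t^l}(t)-\mu_{A_t}(t)\big].$$

Within one probe, $\sum_t\ell_tY_t(i_t)$ is at least the final balance minus the sum of $O_t\tau_t$ over the block. This last sum is independent of the decision to probe in that block, and its mean is $\rho L/h=h\lambda$. The final balance is nonnegative, and it is at least $h$ after a hit. By Lemma 4.2 and $h\le\sqrt{\rho T/K}$,

$$\rho\,G_{h,L}\ge h\,\mathbb E[M-\lambda Q]\ge\frac h2\,\mathbb E[M]-\sqrt{\rho TK}.\tag{5}$$

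If $D<K$, then $G_{h,L}=0$. In particular, $\rho G\ge-\sqrt{\rho TK}\ge-\sqrt{\rho TW}$.

This proves (4) when $\rho T<W$, because then $\gamma\rho\,\Gamma_{l-1}\le\rho T\le\sqrt{\rho TW}$. From now on, assume $\rho T\ge W$, and let $h$ be the largest power of two not exceeding $\sqrt{\rho T/W}$. This value is among those the layer draws from, and

$$D\ge W\ge K,\qquad hW\le\sqrt{\rho TW},\qquad hD\le2\sqrt{\rho TW}.\tag{6}$$

**Step 3: the advantage of $u$ creates trails.** Scan each maximal constant segment of $u$ from left to right. Close a *chunk* whenever the sum of $Y_t(u_t)$ since the last cut reaches $2h$. Each chunk has sum exactly $2h$, and the remainder of each segment has a smaller sum. There are at most $W$ segments, and $\sum_t\mathbb E[Y_t(u_t)]=\rho\,\Gamma_{l-1}/2$. Hence

$$\mathbb E[\text{number of chunks}]\ge\frac{\rho\,\Gamma_{l-1}}{4h}-W.\tag{7}$$

The chunks depend neither on $L$ nor on the tokens.

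Assign each chunk to the shortest dyadic interval of rounds that contains it. A chunk has at least two rounds, so it contains the two middle rounds of that interval. Since chunks are disjoint, the assignment is injective.

Consider a chunk $\{s,\dots,e\}$ with arm $i$, assigned to block $b$ of length $L$. We claim that, for this $L$,

$$\mathbb P(Z_{i,b}=1\mid Y)\ge1/2.\tag{8}$$

Let $F(t):=\sum_{t'=s}^tY_{t'}(i)$, so that $F(s-1)=0$ and $F(e)=2h$. For $k=0,\dots,h-1$, let $t_k-1$ be the last time in $\{s-1,\dots,e\}$ at which $F\le k$. Then $F(t_k-1)=k$, $F(t_k)=k+1$, and $F>k$ from $t_k$ to $e$. In particular, the rounds $t_k$ are distinct and owned.

Suppose that $\tau_{t_k}=1$. By induction on $t\in\{t_k,\dots,e\}$, either the balance has already reached $h$, or round $t$ is live and the balance after it is at least $1+F(t)-k\ge2$. At $t=e$, this lower bound exceeds $h$. Once the balance reaches $h$ it no longer changes, so $Z_{i,b}=1$. The tokens are independent of $Y$, and $1-(1-1/h)^h\ge1/2$. This proves (8).

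For each $L$, let $\mathcal T_L$ consist of the blocks of length $L$ that are assigned to a chunk and satisfy $Z_{i,b}=1$ for the arm $i$ of that chunk. These arms form a subsequence of $u$. By Lemma 2.1 and (6), $\mathcal T_L$ is a trail of cost at most $D$. By (7) and (8),

$$\sum_L\mathbb E|\mathcal T_L|\ge\frac{\rho\,\Gamma_{l-1}}{8h}-\frac W2.$$

**Step 4: conclusion.** Average $\rho\,G_{h,L}$ over the $\Lambda^2$ possible pairs. Use (5), keeping the hit term only for our value of $h$. Applying Lemma 4.2 to each of the $\Lambda$ trails $\mathcal T_L$ gives

$$\begin{aligned}\rho G&\ge\frac h{2\Lambda^2}\left[2^{-15}\Lambda^{-4}\Big(\frac{\rho\,\Gamma_{l-1}}{8h}-\frac W2\Big)-\frac{\Lambda^2D}2\right]-\sqrt{\rho TK}\\&\ge\gamma\rho\,\Gamma_{l-1}-\frac{hW}4-\frac{hD}4-\sqrt{\rho TK}.\end{aligned}$$

Inequality (4) now follows from (6). ∎

### C.5 Proofs of Theorem 4.4 and Corollary 4.5

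*Proof of Theorem 4.4.* Let $\beta:=1-\gamma$ and $W:=W(u)$, and define $\rho_0$ by the same formula as the other $\rho_l$. Since $\beta^H\le e^{-\Lambda}\le1/T$, we have $\rho_l\le2\gamma\beta^{H-l}$ and $\rho_0\Gamma_0\le2\gamma$. Multiplying Lemma 4.3 by $\rho_l$ and using $\beta\rho_l=\rho_{l-1}$ gives

$$\rho_l\Gamma_l\le\rho_{l-1}\Gamma_{l-1}+2\sqrt{\rho_lTW}.$$

The owner of a round is independent of the recommendations for that round. Therefore

$$R_{\boldsymbol\nu}(\texttt{BR},T,u)=\sum_{l=1}^H\rho_l\Gamma_l\le2\gamma H+2\sqrt{2\gamma TW}\sum_{k\ge0}(k+1)\beta^{k/2}.$$

The series equals $(1-\sqrt\beta)^{-2}\le4/\gamma^2$. The regret is thus at most

$$2\Lambda+8\sqrt2\,\gamma^{-3/2}\sqrt{TW}\le2^{33}\Lambda^9\sqrt{TW}.$$

For rewards in $[0,1]$, replace each observed reward $X$ by an independent $\mathrm{Ber}(X)$ draw. This preserves the means. For a general horizon $T$, use the policy for the smallest power of two $T'\ge\max\{T,4\}$, which satisfies $T'\le2T$. In the analysis, pad the instance with zero rewards and repeat the last letter of $u$. This changes neither the regret nor $W(u)$. ∎

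*Proof of Corollary 4.5.* The lower bounds are Theorems 3.3 and 3.4. For item 4, note that $T\ge\Psi^5/K^4$ is equivalent to $\sqrt{T\Psi}\le K^{2/5}T^{3/5}$.

The regret never exceeds $T$. The upper bounds $\sqrt{nT(K+S)}$ and $\sqrt{T\Psi}$ follow from Theorem 4.4, combined with (1) and Lemma 2.2 respectively.

For a rising instance, split $[T]$ into $N:=\lceil(T/K)^{1/3}\rceil$ windows of at most $\lceil T/N\rceil$ rounds. In each window, let $u$ play an arm that is optimal in its first round. The loss of $u$ in any round is at most the increase of $\max_i\mu_i$ over the window, and these increases sum to at most $1$. So $u$ loses at most $\lceil T/N\rceil$ to an optimal sequence. Since $W(u)\le KN$, Theorem 4.4 gives regret $\mathcal O(K^{1/3}T^{2/3}\log^9T)$. ∎

## D Technical Lemmas

*Proof of Lemma 2.1.* Appending the letter $i$ to a word increases $a_{ij}$ by one exactly when the last letter in $\{i,j\}$ was $j$. If $i$ has occurred before, the number of such $j$ is the recency of the new position. If $i$ is the $k$-th distinct letter to appear, the number is $k-1$. Summing over positions gives the identity.

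Deleting letters increases neither $n$ nor any $a_{ij}$. The function $nK-\binom n2$ is increasing on $\{0,\dots,K\}$, which proves the second claim. ∎

*Proof of Lemma 2.2.* In round $t$, order the arms lexicographically by the vectors

$$\big(\mu_i(t),\dots,\mu_i(T),\ \mu_i(t-1),\dots,\mu_i(1),\ -i\big),$$

and let $u_t$ be the largest arm in this order. The sequence $u$ is optimal.

If $\mu_i\equiv\mu_j$, the order of $i$ and $j$ never changes. Otherwise, it is given by the sign of the first nonzero value of $\mu_i-\mu_j$ at or after round $t$, or of the last nonzero value if none remains. In both cases the order changes exactly $C_{ij}$ times, so $a_{ij}(u)\le C_{ij}$.

Let $n$ be the number of distinct arms in $u$. Each pair of them has $a_{ij}(u)\ge1$, so $\binom n2\le C$ and $n\le1+\sqrt{2C}$. Lemma 2.1 gives $W(u)\le nK+C\le2\Psi$. ∎

**Lemma D.1.** *Let $E_1,\dots,E_n\in\{0,1\}$ satisfy $\mathbb P(E_k=1\mid E_1,\dots,E_{k-1})\ge p$ for all $k$. Then $\mathbb P(\sum_kE_k<np/2)\le e^{-np/8}$.*

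*Proof.* By induction, $\mathbb E[2^{-\sum_kE_k}]\le(1-p/2)^n\le e^{-np/2}$. Markov's inequality bounds the probability by $e^{-np(1-\ln2)/2}\le e^{-np/8}$. ∎

**Lemma D.2** (Subgaussian Rewards). *Suppose that the rewards are $\sigma$-subgaussian with means in $[0,1]$, where $\sigma>0$ is known. Let $a:=\sigma\sqrt{2\ln T}$. Run `BR` on the rewards clipped to $[-a,1+a]$ and rescaled to $[0,1]$. Its regret against any $u$ is at most $1+2a$ times the bound of Theorem 4.4, plus $6\sigma$.*

*Proof.* Clipping changes each mean by at most

$$\int_a^\infty2e^{-y^2/(2\sigma^2)}\,dy\le\sqrt{2\pi}\,\sigma e^{-a^2/(2\sigma^2)}\le3\sigma/T.$$

It therefore changes the regret against $u$ by at most $6\sigma$. Apply Theorem 4.4 to the clipped and rescaled instance, with the same sequence $u$. ∎
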